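\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\Pb}{\mathbb P}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathrm B}
\newcommand{\N}{\mathrm N}
\newcommand{\DT}{\mathrm D_{\mathrm T}}
\newcommand{\DI}{\mathrm D_{\mathrm{IT}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\cl}{cl}

\title{A short proof of the inner approximation theorem for solution maps
of split feasibility problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uderzo has obtained two inner approximations of the contingent derivative of
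the solution map of a parameterized split feasibility problem in Banach
spaces. His proof rests on a parametric error bound, itself derived from
slope and subdifferential calculus. We give a short direct proof. The first
approximation follows from the definitions and needs no qualification
condition. The second follows from Ekeland's principle and one separation of
a point from an open convex set. Both lower semicontinuity hypotheses and one
half of the dual regularity condition turn out to be superfluous. As an
application, we show that the full condition yields an exact formula for the
derivative.
\end{abstract}

\section{Introduction}

Let $\Pb$, $\X$ and $\Y$ be real Banach spaces. A map
$A:\Pb\times\X\to\Y$ and multifunctions $C:\Pb\rightrightarrows\X$ and
$Q:\Pb\rightrightarrows\Y$ define the family of split feasibility problems
\[
  \text{find } x\in C(p) \text{ such that } A(p,x)\in Q(p),
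  \tag{$\mathrm{SFP}_p$}
\]
whose solution map is
\[
  \Sigma(p)=\{x\in C(p):\ A(p,x)\in Q(p)\}.
\]

Problems of this form go back to Censor and Elfving \cite{CE}. Their
stability was studied by Huong, Xu and Yen \cite{HXY1,HXY2} and then, with
all the data perturbed, by Uderzo \cite{U1}. In \cite{U2} Uderzo turned to
the contingent derivative of $\Sigma$. His main result
\cite[Theorem 3.3]{U2} consists of the inner approximations \eqref{in:1} and
\eqref{in:2} below. They are proved there under four hypotheses at the
reference point: $C$ is lower semicontinuous, $Q$ is lower semicontinuous,
$A$ is Fr\'echet differentiable, and a dual regularity condition (DRC) holds.

That proof, the only one known to us, derives both inclusions from the error
bound \cite[Theorem 3.1]{U1} for the residual
$\dist(A(p,x);Q(p))+\dist(x;C(p))$. The error bound is in turn assembled from
a parametric solvability lemma based on Ekeland's principle, a continuity
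lemma for the residual, the dual formula for the strong slope of a convex
function, the subdifferential sum and chain rules, and the formula for the
subdifferential of a distance function.

Our purpose is to prove the theorem without this apparatus. In each of the
two inclusions, one constraint is approached along an interior displacement.
That constraint survives every correction of size $o(t)$ along a step of size
$t$, so it can be ignored. In \eqref{in:1} nothing is then left to correct.
In \eqref{in:2} only the constraint $A(p,x)\in Q(p)$ has to be restored, for
one value of $p$ at a time, and a single separation argument does this.

The underlying ideas are classical. Pairing tangent directions with interior
displacements goes back to Dubovitskii and Milyutin \cite{DM}. Producing
tangent vectors by $o(t)$ corrections is Lyusternik's method; it is used in
\cite{U2}, and earlier in \cite[Chapter 4]{AF} and \cite[Theorem 3.1]{DS}.
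Separating at an almost minimal point is the scheme of Bishop and Phelps
\cite{BP} and of Br{\o}ndsted and Rockafellar \cite{BR}. The statement of
Lemma \ref{lem:alt} is a variant of the usual dual criterion for convex error
bounds (see \cite{AC}) and is not claimed as new. What we contribute is the
reduction of the theorem to that one-set statement, together with a direct
proof that yields exactly the normal vector occurring in (DRC).

Section \ref{sec:2} fixes the definitions and proves the tools. Section
\ref{sec:3} proves the inner approximation theorem. Section \ref{sec:4},
which is not needed for that proof, applies the same lemma to obtain an exact
formula.

\section{Preliminaries}\label{sec:2}

\subsection{Notation and standing assumptions}

We write $\B(x;r)$ for an open ball,
$\B[\Omega;r]=\{x:\dist(x;\Omega)\le r\}$ for the closed enlargement of a
set, and
\[
  \N(\Omega;x)=\{x^*:\ \langle x^*,x'-x\rangle\le0\ \text{ for all }
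  x'\in\Omega\}
\]
for the normal cone to a convex set $\Omega$ at $x\in\Omega$. The adjoint of
a bounded linear operator $L$ is $L^*$, and $\inf\varnothing=+\infty$. As in
\cite{U2}, we always assume:
\begin{itemize}
\item[$(a_1)$] all the sets $C(p)$ and $Q(p)$ are nonempty, closed and convex;
\item[$(a_2)$] each $A_p=A(p,\cdot)$ is a bounded linear operator.
\end{itemize}
We fix $(\bar p,\bar x)\in\gph\Sigma$ and put $\bar y=A(\bar p,\bar x)$.

\subsection{Graphical derivatives of multifunctions}

Let $F$ be a multifunction between normed spaces and let
$(p_0,x_0)\in\gph F$. The graphs of its contingent derivative
$\DT F(p_0,x_0)$ and of its interior-displacement derivative $\DI F(p_0,x_0)$
are, respectively, the contingent cone and the cone of interior displacements
to $\gph F$ at $(p_0,x_0)$. To spell this out, consider the property
\begin{equation}\label{eq:seq}
  x_0+t_nv_n\in F(p_0+t_nu_n)\quad\text{for all large } n.
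\end{equation}
Then $v\in\DT F(p_0,x_0)(u)$ means that \eqref{eq:seq} holds for \emph{some}
sequences $t_n\downarrow0$ and $(u_n,v_n)\to(u,v)$, while
$v\in\DI F(p_0,x_0)(u)$ means that it holds for \emph{all} such sequences.

Fr\'echet differentiability of $A$ at $(\bar p,\bar x)$ will be used only
through its immediate consequence
\begin{equation}\label{eq:diff}
  \frac{A(\bar p+t_nu_n,\bar x+t_nv_n)-\bar y}{t_n}
  \longrightarrow\nabla A(\bar p,\bar x)(u,v)
  \quad\text{whenever } t_n\downarrow0,\ (u_n,v_n)\to(u,v).
\end{equation}

\subsection{The dual regularity condition}

Let $\delta>0$. For $(p,x)\in\B(\bar p;\delta)\times\B(\bar x;\delta)$, put
$d_C=\dist(x;C(p))$ and $d_Q=\dist(A_px;Q(p))$, and consider the functionals
satisfying
\begin{equation}\label{eq:normals}
  x^*\in\N(\B[C(p);d_C];x),\qquad y^*\in\N(\B[Q(p);d_Q];A_px),\qquad
  \|x^*\|\le1,\quad\|y^*\|\le1.
\end{equation}
With the infima taken over all such $(p,x,x^*,y^*)$, the constants of
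\cite[Section 2.4]{U2} are
\begin{align*}
  \tau_{A,Q}(\delta)&=\inf\{\|x^*+A_p^*y^*\|:\ d_Q>0,\ \|y^*\|=1\},\\
  \tau_C(\delta)&=\inf\{\|x^*+A_p^*y^*\|:\ d_Q=0,\ d_C>0,\ \|x^*\|=1\}.
\end{align*}
The dual regularity condition reads
\[
  \min\{\tau_{A,Q}(\delta),\tau_C(\delta)\}>0\quad\text{for some }\delta>0.
  \tag{DRC}
\]
Note that $x^*=0$ is always allowed in \eqref{eq:normals}.

\subsection{Correcting an approximate solution}

We use two textbook facts. The first is the Hahn--Banach separation theorem
\cite[Theorem 3.4(a)]{Ru}: if $U$ is a nonempty open convex subset of a
normed space and $b\notin U$, then some functional $y^*$ of norm one
satisfies $\langle y^*,y-b\rangle\le0$ for all $y\in\cl U$.

The second is Ekeland's principle \cite{Ek}: if $f:\X\to[0,+\infty)$ is
continuous, $x\in\X$ and $\kappa>0$, then some $z\in\X$ satisfies
\begin{equation}\label{eq:ek}
  \kappa\|z-x\|\le f(x)\qquad\text{and}\qquad
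  f(z)\le f(z')+\kappa\|z'-z\|\quad\text{for all } z'\in\X.
\end{equation}
We recall its standard proof. Starting from $x_0=x$, let
$S_k=\{z':f(z')+\kappa\|z'-x_k\|\le f(x_k)\}$ and pick $x_{k+1}\in S_k$ with
$f(x_{k+1})\le\inf_{S_k}f+2^{-k}$. The closed sets $S_k$ decrease, and
$S_{k+1}$ lies within $2^{-k}/\kappa$ of $x_{k+1}$. By completeness they have
exactly one common point $z$. The first inequality holds because $z\in S_0$.
A point $z'$ violating the second would be another common point.

\begin{lemma}\label{lem:alt}
Let $L:\X\to\Y$ be a bounded linear operator between Banach spaces, let
$K\subseteq\Y$ be nonempty, closed and convex, and let $\kappa>0$. For every
$x\in\X$ there is $z\in\X$ with $\kappa\|z-x\|\le\dist(Lx;K)$ such that one
of the following holds:
\begin{itemize}
\item[\rm(a)] $Lz\in K$;
\item[\rm(b)] $d=\dist(Lz;K)>0$, and some $y^*\in\N(\B[K;d];Lz)$ has
$\|y^*\|=1$ and $\|L^*y^*\|\le\kappa$.
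\end{itemize}
\end{lemma}

\begin{proof}
Take $z$ as in \eqref{eq:ek} for $f=\dist(L\,\cdot\,;K)$. If (a) fails, then
$d=f(z)>0$. The set
\[
  U=\{q+y+Lh:\ q\in K,\ y\in\Y,\ h\in\X,\ \|y\|+\kappa\|h\|<d\}
\]
is nonempty and convex, and it is open because it is a union of open balls.
It does not contain $Lz$: the equality $Lz=q+y+Lh$ would give
$f(z-h)\le\|y\|<f(z)-\kappa\|h\|$, contrary to \eqref{eq:ek}. Let $y^*$ be a
functional of norm one separating $Lz$ from $\cl U$ as above.

Taking $h=0$ shows that $\B[K;d]\subseteq\cl U$, so $y^*\in\N(\B[K;d];Lz)$.
Taking $y=0$ shows that
\[
  \langle L^*y^*,h\rangle\le\langle y^*,Lz-q\rangle\le\|Lz-q\|
  \qquad\text{whenever } q\in K,\ \|h\|<d/\kappa.
\]
The supremum over $h$ and the infimum over $q$ give
$(d/\kappa)\|L^*y^*\|\le d$, which proves (b).
\end{proof}

\section{First-order approximations of the solution map}\label{sec:3}

The next statement contains \cite[Theorem 3.3]{U2}. Its conclusions are the
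same and its hypotheses are weaker.

\begin{theorem}[Inner approximation of $\DT\Sigma$]\label{thm:main}
Let $A$ be Fr\'echet differentiable at $(\bar p,\bar x)\in\gph\Sigma$. Then,
for every $u\in\Pb$,
\begin{equation}\label{in:1}
  \DT\Sigma(\bar p,\bar x)(u)\supseteq\DT C(\bar p,\bar x)(u)\cap
  \nabla A(\bar p,\bar x)(u,\cdot)^{-1}\bigl(\DI Q(\bar p,\bar y)(u)\bigr).
\end{equation}
If moreover $\tau_{A,Q}(\delta)>0$ for some $\delta>0$, in particular if
{\rm(DRC)} holds, then also
\begin{equation}\label{in:2}
  \DT\Sigma(\bar p,\bar x)(u)\supseteq\DI C(\bar p,\bar x)(u)\cap
  \nabla A(\bar p,\bar x)(u,\cdot)^{-1}\bigl(\DT Q(\bar p,\bar y)(u)\bigr).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Inclusion \eqref{in:1}.} Let $v$ belong to the right-hand side. Choose
$t_n\downarrow0$ and $(u_n,v_n)\to(u,v)$ with $\bar x+t_nv_n\in C(p_n)$,
where $p_n=\bar p+t_nu_n$. By \eqref{eq:diff},
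\[
  A(p_n,\bar x+t_nv_n)=\bar y+t_nw_n,\qquad
  w_n\to\nabla A(\bar p,\bar x)(u,v)\in\DI Q(\bar p,\bar y)(u).
\]
By the definition of $\DI Q$, this point lies in $Q(p_n)$ for large $n$.
Hence $\bar x+t_nv_n\in\Sigma(p_n)$ for large $n$, and
$v\in\DT\Sigma(\bar p,\bar x)(u)$.

\smallskip
\emph{Inclusion \eqref{in:2}.} Let $v$ belong to the right-hand side. Choose
$t_n\downarrow0$, $u_n\to u$ and $w_n\to\nabla A(\bar p,\bar x)(u,v)$ with
$\bar y+t_nw_n\in Q(p_n)$, where $p_n=\bar p+t_nu_n$. Fix
$0<\kappa<\tau_{A,Q}(\delta)$. Lemma \ref{lem:alt}, applied with $L=A_{p_n}$,
$K=Q(p_n)$ and $x=\bar x+t_nv$, gives a point $z_n=\bar x+t_nv_n$ with
\[
  \kappa\|v_n-v\|\le
  \Bigl\|\frac{A(p_n,\bar x+t_nv)-\bar y}{t_n}-w_n\Bigr\|.
\]
Thus $v_n\to v$ by \eqref{eq:diff}. For large $n$ we therefore have
$(p_n,z_n)\in\B(\bar p;\delta)\times\B(\bar x;\delta)$, and also
$z_n\in C(p_n)$ by the definition of $\DI C$. For these $n$, alternative (b)
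with $x^*=0$ would give $\tau_{A,Q}(\delta)\le\kappa$. So (a) holds, that is,
$A(p_n,z_n)\in Q(p_n)$. Hence $\bar x+t_nv_n\in\Sigma(p_n)$ for large $n$,
and $v\in\DT\Sigma(\bar p,\bar x)(u)$.
\end{proof}

The proof of \eqref{in:2} uses a qualification condition and the completeness
of $\X$. Neither can simply be omitted.

\begin{example}[Failure of \eqref{in:2}]
Let $\Pb=\R$, $(\bar p,\bar x)=(0,0)$, $C(p)=\X$, $A(p,x)=Lx$ and
$Q(p)=\{p^2e\}$, where $L:\X\to\Y$ is bounded and linear and
$e\in\Y\setminus L(\X)$. For every $u$, the right-hand side of \eqref{in:2}
is $\ker L$, which contains $0$. But $\Sigma(p)=\varnothing$ for $p\ne0$, so
the left-hand side is empty for $u\ne0$.

With $\X=\Y=\R$ and $L=0$, this shows that \eqref{in:2} needs some
qualification condition. Now let $L$ be the inclusion of a proper dense
subspace $\X$ into $\Y=\ell^2$. Then $\|L^*y^*\|=\|y^*\|$ and all normals to
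$C(p)$ vanish, so $\tau_{A,Q}(\delta)=1$ and $\tau_C(\delta)=+\infty$. Thus
\eqref{in:2} can fail under (DRC) when $\X$ is incomplete.
\end{example}

\section{An application to the exact representation of the derivative}
\label{sec:4}

The constant $\tau_C$ has played no role so far. When it is positive too,
Lemma \ref{lem:alt} restores both constraints at once and determines
$\DT\Sigma$ completely. Put $F(p)=C(p)\times Q(p)$.

\begin{theorem}[Exact representation of $\DT\Sigma$]\label{thm:exact}
Let $A$ be Fr\'echet differentiable at $(\bar p,\bar x)\in\gph\Sigma$ and let
{\rm(DRC)} hold. Then, for every $u\in\Pb$,
\[
  \DT\Sigma(\bar p,\bar x)(u)=\bigl\{v\in\X:\
  \bigl(v,\nabla A(\bar p,\bar x)(u,v)\bigr)\in
  \DT F(\bar p,(\bar x,\bar y))(u)\bigr\}.
\]
\end{theorem}

\begin{proof}
Put $L_px=(x,A_px)$, so that $x\in\Sigma(p)$ means $L_px\in F(p)$. The
inclusion $\subseteq$ then follows from \eqref{eq:diff}.

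Conversely, let $v$ belong to the right-hand side, and give $\X\times\Y$ the
sum norm. By \eqref{eq:seq} and \eqref{eq:diff}, there are $t_n\downarrow0$
and $u_n\to u$ such that, with $p_n=\bar p+t_nu_n$,
\[
  \dist\bigl(L_{p_n}(\bar x+t_nv);F(p_n)\bigr)=o(t_n).
\]
Fix $0<\kappa<\min\{\tau_{A,Q}(\delta),\tau_C(\delta)\}$. Lemma
\ref{lem:alt}, applied to $L_{p_n}$ and $F(p_n)$ at $\bar x+t_nv$, gives
$z_n=\bar x+t_nv_n$ with $v_n\to v$. It suffices to exclude alternative (b)
once $(p,z)=(p_n,z_n)$ lies in $\B(\bar p;\delta)\times\B(\bar x;\delta)$.

Suppose that (b) holds. Then $d=d_C+d_Q>0$, with the distances computed at
$(p,z)$, and there is a normal $(x^*,y^*)$ to $\B[F(p);d]$ at $L_pz$ with
\[
  \max\{\|x^*\|,\|y^*\|\}=1,\qquad\|x^*+A_p^*y^*\|\le\kappa.
\]
The set $\B[F(p);d]$ contains $\B[C(p);d_C]\times\B[Q(p);d_Q]$, so
\eqref{eq:normals} holds at $(p,z)$. It also contains the ball of radius $d$
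about each $(c,q)\in F(p)$, so
\[
  d\le\langle x^*,z-c\rangle+\langle y^*,A_pz-q\rangle
  \le\|x^*\|\,\|z-c\|+\|y^*\|\,\|A_pz-q\|.
\]
Taking the infimum over $(c,q)$ gives $d_C+d_Q\le\|x^*\|d_C+\|y^*\|d_Q$. If
$d_Q>0$, this forces $\|y^*\|=1$, whence $\tau_{A,Q}(\delta)\le\kappa$. If
$d_Q=0$, then $d_C>0$ and $\|x^*\|=1$, whence $\tau_C(\delta)\le\kappa$. Both
conclusions contradict the choice of $\kappa$.
\end{proof}

\begin{remark}
The inclusion $\subseteq$ does not use (DRC). Since
\[
  \DT F(\bar p,(\bar x,\bar y))(u)\subseteq
  \DT C(\bar p,\bar x)(u)\times\DT Q(\bar p,\bar y)(u),
\]
it also gives the outer approximation of \cite[Theorem 3.2]{U2}.
\end{remark}

\section{Conclusions}

The two inner approximations of \cite{U2} look symmetric, but they hold for
different reasons. The first is a consequence of the definitions. The second
requires correcting a single constraint, for which Ekeland's principle and
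one separation suffice. Neither needs lower semicontinuity of the data or the
constant $\tau_C$. Under the full dual regularity condition, the same
correction computes $\DT\Sigma$ exactly from $\nabla A$ and the contingent
derivative of $p\mapsto C(p)\times Q(p)$.

\end{document}
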